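\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rs}{\mathbb R}
\newcommand{\Es}{\mathbb E}
\newcommand{\Ju}{\overline J}
\newcommand{\Jl}{\underline J}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Robust Estimation Under Kullback-Leibler Uncertainty:\\ Sharp Bounds for a Rank-Constrained Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax mean square estimation over a Kullback-Leibler ball of radius $c$ when the estimator is affine and its gain has rank at most $q$. The nominal density is Gaussian and possibly degenerate, with nonsingular observation covariance. Without the rank constraint, the game has a saddle point and the nominal estimator is minimax. Yi and Zorzi observed that their argument breaks down under the constraint; we determine how much of the two conclusions survives. The minimax gain is a weighted truncated singular value decomposition, selected by a scalar minimization. A saddle point exists for every nominal posterior covariance if and only if $s_q\geq\rho s_{q+1}$, where $s_i$ are the singular values of the whitened nominal gain and $\rho>1$ solves $\rho-1-\ln\rho=2c$. With or without this gap, the maximin value at radius $c$ is at least the minimax value at radius $c/(q+1)$. Likewise, the minimax value at radius $c$ is at least the worst-case error of the nominal rank-$q$ estimator at radius $c/2$. Degenerate densities attain both bounds for every $q\geq1$ and $c>0$. Finally, we apply the results to each stage of a robust Kalman filter with rank-constrained gain.
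\end{abstract}

\begin{IEEEkeywords}
Robust estimation, minimax problem, reduced-rank regression, saddle point, duality gap, robust Kalman filtering.
\end{IEEEkeywords}

\section{Introduction}
An estimator designed for a nominal model can be protected against modeling errors by means of a game. Nature picks a density in a Kullback-Leibler (KL) ball about the nominal one, and the designer picks the estimator. For a Gaussian nominal density and quadratic loss, Levy and Nikoukhah \cite{LN04} showed that this game has a saddle point and that the nominal Bayesian estimator is minimax. Their robust Kalman filter solves one such game at each time step \cite{LN13}. Yi and Zorzi \cite{YZ} extended both the static theorem and the filter to degenerate densities.

Often only $q$ linear combinations of the observations can be used, for instance because a sensor must compress its data \cite{ZSG}. The gain then has rank at most $q$. In the absence of uncertainty this is reduced-rank regression \cite{Izenman}, or the training of a linear network with $q$ hidden units \cite{BH}, and it is solved by a truncated singular value decomposition (SVD).

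The robust version is raised in \cite[Remark 2]{YZ}. It is noted there that the admissible estimators no longer form a convex set, so that the saddle point argument does not apply. This leaves open what the minimax estimator is, when a saddle point exists, and how much is lost when it does not.

Several neighboring problems have been studied. Sou and Rantzer \cite{SR} solved reduced-rank regression in the operator norm, which is the limit of our minimax problem for an infinite radius; see also \cite{KW}. Uzan and Weinberger \cite{UW} computed the pure and mixed values of a game in which nature chooses a linear prediction task from an ellipsoid. Their formulas give a ratio of at most $q+1$, and correspond here to an infinite radius together with zero posterior covariance. For principal component analysis with finitely many candidate covariances, convex relaxations are analyzed in \cite{Samadi,Tanti}, and tightness under an eigengap condition is proved in \cite{Stable}. Wasserstein balls are treated in \cite{XWY,LWL}. We are not aware of a solution, a saddle point threshold or a sharp bound on the duality gap for a KL ball of finite radius.

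This paper provides all three, for affine estimators and a possibly degenerate Gaussian nominal density with nonsingular observation covariance. We first reduce the minimax problem to a scalar minimization. The nominal estimator need not be minimax any longer, but it loses at most a factor $2$ in the radius. Next, given the covariance of the observations and their cross covariance with the unknown, we find the exact range of radii for which a saddle point exists whatever the posterior covariance is. Finally, we show that making nature move first costs it at most a factor $q+1$ in the radius, regardless of the dimensions. Both factors are attained at every radius. These are therefore the limits to which \cite[Theorem 1]{YZ} can be extended under the rank constraint.

Section \ref{sec_static} solves the constrained minimax problem. Section \ref{sec_saddle} deals with the saddle point and Section \ref{sec_gap} with the duality gap. The corresponding filter is derived in Section \ref{sec_filter}. Section \ref{sec_ex} contains two examples, and Section \ref{sec_concl} concludes.

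{\em Notation:} For a symmetric matrix $K$, $\sigma_i(K)$ is its $i$-th largest eigenvalue, and $K>0$ ($K\geq0$) indicates positive (semi)definiteness. For $X>0$ of any size, scalars included, we set
\[ h(X):=\tr(X-I)-\ln\det X=\sum_i h(\sigma_i(X))\geq0 . \]
The scalar function $h$ is convex, and it is increasing on $[1,\infty)$. For $c\geq0$, $\rho(c)\geq1$ is the solution of $h(\rho)=2c$. The inequalities of Weyl and Ky Fan and the interlacing theorem are used as in \cite{HJ}, and the basic properties of the KL divergence $D$ as in \cite{CT}.

\section{Rank-constrained robust static estimation}\label{sec_static}
We want to estimate $x\in\Rs^n$ from $y\in\Rs^p$. The nominal density $f$ of $z=[\,x^\top\;y^\top]^\top$ is Gaussian with covariance blocks $K_x$, $K_{xy}$, $K_y$. We assume $K_y>0$, while the joint covariance may be singular. Define the whitened gain and the posterior covariance
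\[ S:=K_{xy}K_y^{-1/2},\qquad P:=K_x-SS^\top\geq0 . \]
Centering $z$ and whitening $y$ affect neither divergences nor ranks. Hence we may assume that, under $f$,
\begin{equation}\label{model}
x=Sy+w,\qquad y\sim\mathcal N(0,I),\quad w\sim\mathcal N(0,P)\ \hbox{ independent}.
\end{equation}
Let $s_1\geq\dots\geq s_d>0$ be the nonzero singular values of $S$. Throughout Sections \ref{sec_static}--\ref{sec_gap} we assume
\[ 1\leq q<d,\qquad c>0 . \]
For $q\geq d$ the constraint is inactive and \cite[Theorem 1]{YZ} applies. Let
\[ \mathcal B_c:=\{\tilde f:\ D(\tilde f,f)\leq c\},\qquad \mathcal G_q:=\{g(y)=Gy+b:\ \rank G\leq q\}, \]
where densities are taken on the support of $f$. The radius $c$ is also called the tolerance. With $J(\tilde f,g):=\Es_{\tilde f}\|x-g(y)\|^2$, the minimax and maximin values are
\begin{equation}\label{game}
\Ju(c):=\min_{g\in\mathcal G_q}\max_{\tilde f\in\mathcal B_c}J(\tilde f,g),\qquad
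\Jl(c):=\max_{\tilde f\in\mathcal B_c}\min_{g\in\mathcal G_q}J(\tilde f,g).
\end{equation}
We recall the solution of reduced-rank regression \cite{Izenman,BH}. If $\tilde f$ is Gaussian, $\tilde P$ is the covariance of $x$ given $y$, and $\tilde M$ is the covariance of $\Es_{\tilde f}[x|y]$, then
\begin{equation}\label{rrr}
\min_{g\in\mathcal G_q}J(\tilde f,g)=\tr\tilde P+\sum_{i>q}\sigma_i(\tilde M).
\end{equation}

Each $\tilde f\in\mathcal B_c$ has finite second moments. Replacing it by the Gaussian density with the same mean and covariance preserves $J$ and does not increase $D(\tilde f,f)$. Thus the values in (\ref{game}) do not change if $\mathcal B_c$ is restricted to Gaussian densities, as in \cite[Section II]{YZ}. The parameters of these densities form a compact set, so the maxima are attained. The outer minimum is attained by Theorem \ref{th_sol} below. Consequently, a saddle point exists if and only if $\Jl(c)=\Ju(c)$.

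The nominal error covariance of $g(y)=Gy$ is $E(G):=P+(S-G)(S-G)^\top$, which is nonzero when $\rank G\leq q$. For a nonzero $E\geq0$ we define
\[ \ell_c(\theta,E):=\frac{2c-\ln\det(I-\theta E)}{\theta},\qquad W_c(E):=\inf_{0<\theta<1/\sigma_1(E)}\ell_c(\theta,E). \]
The first two claims of the next lemma are the usual exponential tilting argument, cf. \cite{LN04,YZ}.

\begin{lemma}\label{lem_W}
Let $E\geq0$ be nonzero and write $X=(I-\theta E)^{-1}$.
\begin{enumerate}
\item The function $\ell_c(\cdot,E)$ has a unique minimizer $\theta$. It is the unique solution of $h(X)=2c$, and $W_c(E)=\theta^{-1}\tr(X-I)=\tr(XE)$.
\item If $E=E(G)$, the worst-case error of $g(y)=Gy$ over $\mathcal B_c$ is $W_c(E)$. It is attained only by $\tilde f^0\propto\exp(\theta\|x-Gy\|^2/2)f$. Adding an offset $b\neq0$ increases the worst-case error.
\item The ratio $W_c(E)/\rho(c)$ is nonincreasing in $c$.
\end{enumerate}
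\end{lemma}

\begin{IEEEproof}
The derivative of $\ell_c(\cdot,E)$ is $\theta^{-2}(h(X)-2c)$, and $h(X)$ increases strictly from $0$ to $\infty$. This gives the first claim. For the second one, every $\tilde f\in\mathcal B_c$ satisfies
\[ \theta J(\tilde f,g)=2D(\tilde f,f)-2D(\tilde f,\tilde f^0)+\ln\det X\leq\theta W_c(E), \]
and equality forces $\tilde f=\tilde f^0$. Under $\tilde f^0$ the error has zero mean and covariance $XE$. Hence $2D(\tilde f^0,f)=h(X)=2c$ and equality holds. An offset adds $\|b\|^2$ to the error under $\tilde f^0$.

For the last claim, write $\sigma_i(X)=\rho(c_i)$ with $c_i\geq0$ and $\sum_ic_i=c$, and let $0<t<1$. Differentiating $h(\rho)=2c$ gives
\[ \frac{d\ln\rho}{d\ln c}=1-\frac{\ln\rho}{\rho-1}, \]
which increases with $c$. Therefore $\rho(tc_i)/\rho(c_i)\geq\rho(tc)/\rho(c)$. Moreover, $-\ln(1-\beta)\geq\beta\tau-h(\tau)$ for $\beta<1$ and $\tau>0$, because $h(\tau(1-\beta))\geq0$. We apply this with $\beta=\theta'\sigma_i(E)$ and $\tau=\rho(tc_i)$. For every admissible $\theta'$ we obtain
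\[ \ell_{tc}(\theta',E)\geq\sum_i\sigma_i(E)\rho(tc_i)\geq\frac{\rho(tc)}{\rho(c)}\tr(XE), \]
which proves the claim.
\end{IEEEproof}

In particular, if $\Pi$ is an orthogonal projection of rank $k\geq1$ and $\beta>0$, then
\begin{equation}\label{proj}
W_c(\beta\Pi)=\beta k\,\rho(c/k).
\end{equation}

For $\theta>0$ such that $\theta P<I$, let $R:=(I-\theta P)^{-1}$ and take a reduced SVD
\begin{equation}\label{svd}
\theta^{1/2}R^{1/2}S=V\diag(\mu_1^{1/2},\dots,\mu_d^{1/2})U^\top,\qquad \mu_1\geq\dots\geq\mu_d>0 .
\end{equation}
The weight $R^{1/2}$ is the one used for the operator norm in \cite{SR}. The numbers $\mu_i=\sigma_i(\theta S^\top RS)$ are continuous and increasing in $\theta$, and $\mu_i\geq\theta s_i^2$. Hence the conditions $\theta P<I$ and $\mu_{q+1}<1$ define a bounded interval $(0,\bar\theta)$. As $\theta\to\bar\theta$, either $\sigma_1(R)\to\infty$ or $\mu_{q+1}\to1$. Partition $U=[\,U_1\;U_2\,]$, where $U_1$ has $q$ columns, and set
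\[ S_1:=SU_1,\qquad S_2:=SU_2,\qquad G_\theta:=S_1U_1^\top . \]
Then $E(G_\theta)=P+S_2S_2^\top$ and $S_1^\top RS_2=0$. If the SVD is not unique, any choice is allowed. We call $\theta\in(0,\bar\theta)$ \emph{critical} if $h\big((I-\theta E(G_\theta))^{-1}\big)=2c$.

\begin{theorem}\label{th_sol}
For model (\ref{model}) with $1\leq q<d$ and $c>0$,
\begin{equation}\label{phi}
\Ju(c)=\min_{0<\theta<\bar\theta}\varphi_c(\theta),\qquad
\varphi_c(\theta):=\frac1\theta\Big[2c+\ln\det R-\sum_{i>q}\ln(1-\mu_i)\Big].
\end{equation}
Every minimizer $\theta$ is critical, and $g(y)=G_\theta y$ is then a minimax estimator.
\end{theorem}

\begin{IEEEproof}
Let $\rank G\leq q$, $\theta P<I$ and $T:=\theta^{1/2}R^{1/2}(S-G)$. Then
\[ I-\theta E(G)=R^{-1/2}(I-TT^\top)R^{-1/2}. \]
By Weyl's inequality, $\sigma_i(TT^\top)\geq\mu_{q+i}$ for $i\leq d-q$. Thus $\theta E(G)<I$ implies $\theta<\bar\theta$. For $G=G_\theta$, the nonzero eigenvalues of $TT^\top$ are exactly $\mu_{q+1},\dots,\mu_d$. Hence
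\begin{equation}\label{lagr}
\ell_c(\theta,E(G))\geq\varphi_c(\theta)=\ell_c(\theta,E(G_\theta)),
\end{equation}
where the inequality holds whenever $\theta E(G)<I$ and the equality holds on all of $(0,\bar\theta)$. Minimizing over $G$ and $\theta$ and using Lemma \ref{lem_W} gives (\ref{phi}). The minimum exists because $\varphi_c$ is continuous and diverges at both ends of the interval. At a minimizer,
\[ \Ju(c)\leq W_c(E(G_\theta))\leq\ell_c(\theta,E(G_\theta))=\Ju(c). \]
So $G_\theta$ is minimax and $\theta$ minimizes $\ell_c(\cdot,E(G_\theta))$, which means that $\theta$ is critical.
\end{IEEEproof}

Unlike the unconstrained gain, $G_\theta$ depends in general on the tolerance. The next result quantifies the cost of ignoring this dependence.

\begin{theorem}\label{th_nom}
Under the assumptions of Theorem \ref{th_sol}, let $G_0$ be a nominally optimal gain of rank $q$, i.e. a truncated SVD of $S$. Then
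\[ W_{c/2}(E(G_0))\leq\Ju(c),\qquad W_c(E(G_0))\leq\frac{\rho(c)}{\rho(c/2)}\,\Ju(c). \]
For every $q\geq1$ there are a model and a choice of $G_0$ for which both are equalities for all $c>0$.
\end{theorem}

\begin{IEEEproof}
Write $E(G_0)=P+M_0$. The nonzero eigenvalues of $M_0$ are $s_i^2\leq\mu_i/\theta$, $i>q$. For $\theta<\bar\theta$, the concavity of $\ln\det$ yields
\[ \ell_{c/2}(\theta/2,P+M_0)\leq\frac{2c-\ln\det(I-\theta P)-\ln\det(I-\theta M_0)}{\theta}\leq\varphi_c(\theta). \]
This proves the first inequality. The second follows from the third claim of Lemma \ref{lem_W}.

Now take $S=I_{q+1}$, $P=ee^\top$ and $G_0=I-ee^\top$, with $e$ a unit vector. By (\ref{proj}), $W_c(E(G_0))=2\rho(c)$. Moreover $\mu_{q+1}=\theta$, so $\varphi_c(\theta)=\ell_c(\theta,I_2)$ and $\Ju(c)=2\rho(c/2)$.
\end{IEEEproof}

\section{Existence of the saddle point}\label{sec_saddle}
For a critical $\theta$ we set $X:=(I-\theta E(G_\theta))^{-1}$ and $N:=X-R$. By the matrix inversion lemma,
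\begin{equation}\label{N}
N=\theta RS_2(I-\theta S_2^\top RS_2)^{-1}S_2^\top R\geq0,\qquad S_1^\top N=0 .
\end{equation}
Since $h(X)=2c$, we have $I\leq R\leq X\leq\rho(c)I$.

\begin{proposition}\label{prop_crit}
Let $\theta$ be critical and let $\tilde f^0$ be the worst-case density for $G_\theta$. This pair is a saddle point if and only if
\begin{equation}\label{crit}
\sigma_1(N)\leq\theta\,\sigma_q(S_1S_1^\top).
\end{equation}
If $\theta$ minimizes $\varphi_c$ and (\ref{crit}) fails, then the game has no saddle point.
\end{proposition}

\begin{IEEEproof}
Let $y_j=U_j^\top y$, $j=1,2$, so that $\tilde f^0\propto\exp(\theta\|S_2y_2+w\|^2/2)f$. Under $\tilde f^0$, the vector $y_1$ is still standard normal and independent of $(y_2,w)$. Completing the square on the image of $P$ gives
\[ y_2\sim\mathcal N\big(0,(I-\theta S_2^\top RS_2)^{-1}\big),\qquad w\,|\,y\sim\mathcal N\big((R-I)S_2y_2,\,RP\big). \]
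The conditional mean of $x$ is therefore $S_1y_1+RS_2y_2$, with covariance $\tilde M=S_1S_1^\top+N/\theta$. Since $R-I=\theta RP$, the error of $G_\theta$ is $\tr(RP)+\tr N/\theta$. By (\ref{rrr}), $G_\theta$ is a best response to $\tilde f^0$ if and only if $\sum_{i>q}\sigma_i(\tilde M)=\tr N/\theta$. The two terms of $\tilde M$ have orthogonal images and the first has rank $q$, so this is equivalent to (\ref{crit}).

If the game has a saddle point, its density forms a saddle point with every minimax estimator. For a minimizing $\theta$, that density must be $\tilde f^0$ by the uniqueness in Lemma \ref{lem_W}. This proves the last claim.
\end{IEEEproof}

Condition (\ref{crit}) involves the solution of the game. We want a condition on the nominal model only. The difficulty is that $P$ and $SS^\top$ need not commute, so the retained subspace rotates with $\theta$. The next lemma controls this rotation.

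\begin{lemma}\label{lem_key}
Let $R\geq I$ and $N\geq0$, and suppose that $X=R+N$ satisfies $h(X)=h(\rho)$ with $\rho>1$. Let $u$ be a unit eigenvector of $N$, let $a$ be a unit vector orthogonal to $u$, and put $\lambda:=2\rho-\sigma_1(R)$. Then $\lambda\geq\rho$ and
\begin{equation}\label{key}
u^\top Xu\leq\frac1{a^\top Ra}+\frac1{a^\top(\lambda I-R^{-1})^{-1}a}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $r=\sigma_1(R)$, $\chi_i=\sigma_i(X)$, $\xi=u^\top Xu$ and $Nu=\nu u$. We have $r\leq\chi_1\leq\rho$, whence $\lambda\geq\rho$. We apply the inequality $1/t\geq2k-k^2t$, $t>0$, to the two fractions in (\ref{key}), with $k=1$ and $k=\lambda-1$ respectively. For $t\geq1$,
\[ 2\lambda-t-\frac{(\lambda-1)^2}{\lambda-1/t}=\lambda-\frac{(t-1)^2}{t-1/\lambda}\geq\lambda-\psi(t),\qquad \psi(t):=\frac{(t-1)^2}{t-1/\rho}. \]
So the right hand side of (\ref{key}) is at least $\lambda-a^\top\psi(R)a$, and it suffices to prove
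\begin{equation}\label{goal}
\xi+r+a^\top\psi(R)a\leq2\rho .
\end{equation}
Let $v$ be a unit eigenvector of $R$ for the eigenvalue $r$, with $v^\top u\geq0$. Put $\tau=(v^\top u)^2$ and $\eta=(1-\tau)\max\{r-\chi_2,0\}$. We obtain (\ref{goal}) as the sum of the three inequalities
\begin{equation}\label{three}
a^\top\psi(R)a\leq\psi(\chi_2)+\eta,\qquad \xi+r+\eta\leq2\chi_1,\qquad \psi(\chi_2)\leq2(\rho-\chi_1).
\end{equation}

For the first one, note that $0\leq\psi'\leq1$ on $[1,\infty)$. On the orthogonal complement of $v$, the eigenvalues of $R$ are at most $\sigma_2(R)\leq\chi_2$. Finally, $(v^\top a)^2\leq1-\tau$ because $a$ and $u$ are orthonormal. Expanding $a$ in eigenvectors of $R$ gives the inequality.

The second one is immediate if $\eta=0$, since $\xi\leq\chi_1$ and $r\leq\chi_1$. Otherwise write $u=\sqrt\tau\,v+\sqrt{1-\tau}\,v'$, with $v'$ a unit vector orthogonal to $v$. Put $r'=v'^\top Rv'$ and $\delta=\chi_1-r\geq0$. From $X\geq R+\nu uu^\top$ and Ky Fan's inequality,
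\[ \chi_1\geq v^\top Xv\geq r+\tau\nu,\qquad \chi_1+\chi_2\geq v^\top Xv+v'^\top Xv'\geq r+r'+\nu . \]
That is, $\tau\nu\leq\delta$ and $r'+\nu\leq\chi_2+\delta$. Therefore
\[ \xi=\tau r+\tau\nu+(1-\tau)(r'+\nu)\leq\tau r+(1-\tau)\chi_2+2\delta=r-\eta+2\delta, \]
as required.

For the third one, we use $h(t)\geq(t-1)^2/(2t)$ and $t-1/\rho\geq t(1-1/\rho)$, both valid for $t\geq1$. Together with $h(\chi_1)+h(\chi_2)\leq h(\rho)$ and the convexity of $h$, they give
\[ (1-1/\rho)\,\psi(\chi_2)\leq2h(\chi_2)\leq2\big(h(\rho)-h(\chi_1)\big)\leq2(1-1/\rho)(\rho-\chi_1). \]
This completes the proof of (\ref{three}).
\end{IEEEproof}

\begin{theorem}\label{th_saddle}
Fix $S$, $1\leq q<d$ and $c>0$. The game (\ref{game}) has a saddle point for every $P\geq0$ if and only if
\begin{equation}\label{gapcond}
s_q\geq\rho(c)\,s_{q+1},\qquad\hbox{that is,}\qquad c\leq\frac12\Big(\frac{s_q}{s_{q+1}}-1-\ln\frac{s_q}{s_{q+1}}\Big).
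\end{equation}
If (\ref{gapcond}) holds, every critical $\theta$ yields a saddle point. If it fails, there is a $P$ of rank one for which no saddle point exists.
\end{theorem}

\begin{IEEEproof}
Write $\rho=\rho(c)$. We first show that if a critical $\theta$ violates (\ref{crit}), then $s_q<\rho s_{q+1}$. Since a critical $\theta$ exists by Theorem \ref{th_sol}, this proves sufficiency.

Replacing $x$ by $\theta^{1/2}x$, we may assume $\theta=1$. Put $\alpha=\sigma_q(S_1S_1^\top)>0$, $\nu=\sigma_1(N)>\alpha$, $\mu=\mu_{q+1}$ and $r=\sigma_1(R)$. Let $a$ and $u$ be unit eigenvectors of $S_1S_1^\top$ and $N$ for the eigenvalues $\alpha$ and $\nu$. They are orthogonal by (\ref{N}).

The matrix $R^{1/2}S_2S_2^\top R^{1/2}$ has largest eigenvalue $\mu$. It annihilates $R^{1/2}a$, because $a$ lies in the image of $S_1$. Hence
\begin{equation}\label{S2}
S_2S_2^\top\leq\mu\Big(R^{-1}-\frac{aa^\top}{a^\top Ra}\Big).
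\end{equation}
In particular $X^{-1}=R^{-1}-S_2S_2^\top\geq(1-\mu)R^{-1}$, which gives $N\leq\mu X$. Thus $\alpha<\nu\leq\mu\,u^\top Xu$. By Lemma \ref{lem_key}, with $\lambda=2\rho-r$,
\[ \kappa:=\frac\alpha\mu-\frac1{a^\top Ra}<\frac1{a^\top(\lambda I-R^{-1})^{-1}a}. \]
Since $\lambda I-R^{-1}>0$, this implies $R^{-1}+\kappa aa^\top<\lambda I$. In view of (\ref{S2}),
\[ \alpha aa^\top+S_2S_2^\top\leq\mu(R^{-1}+\kappa aa^\top)<\mu\lambda I . \]
The left hand side differs from $SS^\top=S_1S_1^\top+S_2S_2^\top$ by a matrix of rank $q-1$. So $s_q^2<\mu\lambda$ by Weyl's inequality. On the other hand, $\mu=\sigma_{q+1}(S^\top RS)\leq rs_{q+1}^2$. We conclude that
\[ s_q^2<r(2\rho-r)\,s_{q+1}^2\leq\rho^2s_{q+1}^2 . \]

Conversely, suppose that $s_q<\rho s_{q+1}$. Let $S=\sum_is_iv_iu_i^\top$ be an SVD, take $P=\beta v_{q+1}v_{q+1}^\top$ with $\beta>0$, and let $\theta$ minimize $\varphi_c$. Then $Rv_i=r_iv_i$, where $r_i=1$ for $i\neq q+1$ and $r_{q+1}=(1-\theta\beta)^{-1}$. As $\beta\to\infty$ we have $\theta<1/\beta\to0$, while $R\leq\rho I$. Thus $N\to0$ by (\ref{N}), so $h(r_{q+1})=h(X-N)\to2c$ and $r_{q+1}\to\rho$. Fix $\beta$ so large that $r_{q+1}s_{q+1}>s_q$.

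We choose the SVD (\ref{svd}) by reordering that of $S$. Then $G_\theta=\sum_{i\in\mathcal I}s_iv_iu_i^\top$ for a set $\mathcal I$ of $q$ indices, and $\sigma_q(S_1S_1^\top)=\min_{i\in\mathcal I}s_i^2$. For each $j\leq d$ outside $\mathcal I$, equation (\ref{N}) gives
\[ \frac{\sigma_1(N)}\theta\geq\frac{r_j^2s_j^2}{1-\theta r_js_j^2}>r_j^2s_j^2 . \]
If $\mathcal I=\{1,\dots,q\}$, take $j=q+1$. Otherwise $\mathcal I$ contains an index larger than $q$, and we take any $j\leq q$ outside $\mathcal I$. In both cases (\ref{crit}) fails, and Proposition \ref{prop_crit} excludes a saddle point.
\end{IEEEproof}

\section{The duality gap}\label{sec_gap}
When there is no saddle point, the worst-case density for the minimax estimator can be exploited by another gain of rank $q$. We now construct a density that is unfavorable for all such gains at once. As in the least favorable prior of \cite{UW}, nature equalizes the leading directions. Here it must do so in the presence of the weight $R$ and at a controlled KL cost; this is achieved by an ordered Gram-Schmidt procedure.

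\begin{theorem}\label{th_gap}
For model (\ref{model}) with $1\leq q<d$ and $c>0$,
\begin{equation}\label{gap}
\Ju\Big(\frac c{q+1}\Big)\leq\Jl(c)\leq\Ju(c)\leq\frac{\rho(c)}{\rho(c/(q+1))}\,\Jl(c).
\end{equation}
For $S=I_{q+1}$ and $P=0$, the first and the last inequality are equalities for every $c>0$, and $q+1$ cannot be replaced by a smaller number.
\end{theorem}

\begin{IEEEproof}
For $\theta\in(0,\bar\theta)$ and $i\leq d$ define
\[ \bar\mu_i:=\min\{\mu_i,\mu_{q+1}\},\qquad a_i:=\frac{\bar\mu_i}{1-\bar\mu_i}, \]
so that $a_1=\dots=a_{q+1}\geq\dots\geq a_d>0$. We fix $\theta$ such that
\begin{equation}\label{choice}
h(R)+\sum_{i>q}h(1+a_i)=\frac{2c}{q+1}.
\end{equation}
This is possible because the left hand side is continuous, vanishes as $\theta\to0$ and diverges as $\theta\to\bar\theta$. Since $-\ln(1-\mu_i)=\ln(1+a_i)$ for $i>q$, Theorem \ref{th_sol} and (\ref{choice}) give
\begin{equation}\label{upper}
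\Ju\Big(\frac c{q+1}\Big)\leq\varphi_{c/(q+1)}(\theta)=\frac1\theta\Big[\tr(R-I)+\sum_{i>q}a_i\Big].
\end{equation}
We will exhibit $\tilde f\in\mathcal B_c$ under which no $g\in\mathcal G_q$ has an error below the right hand side.

{\em Construction of $\tilde f$.} Let $\Gamma:=U\diag\big((\bar\mu_i/\mu_i)^{1/2}\big)$, so that $\Gamma\Gamma^\top\leq I$. The nominal model can be generated as
\begin{equation}\label{lift}
y=\Gamma y'+(I-\Gamma\Gamma^\top)^{1/2}y'',\qquad x=Sy+w,
\end{equation}
where $y'\sim\mathcal N(0,I_d)$, $y''\sim\mathcal N(0,I_p)$ and $w\sim\mathcal N(0,P)$ are independent. Put $\Sigma=\diag(\bar\mu_i)$ and $\Lambda=\diag(a_i)$. By (\ref{svd}),
\[ \theta^{1/2}RS\Gamma=R^{1/2}V\Sigma^{1/2}. \]
The Gram-Schmidt procedure provides an invertible upper triangular $F$ such that $Q:=R^{1/2}VF$ has orthonormal columns. Note that $FF^\top=(V^\top RV)^{-1}$. Nature leaves $y''$ standard normal and independent of $(y',w)$, and draws
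\[ y'\sim\mathcal N(0,Y),\quad Y:=\Sigma^{-1/2}F\Lambda F^\top\Sigma^{-1/2},\qquad w\,|\,y'\sim\mathcal N\big((R-I)S\Gamma y',\,RP\big). \]
Let $\tilde f$ be the resulting Gaussian density of $z$ in (\ref{lift}). By construction, the vector $\zeta:=RS\Gamma y'$ has covariance $\theta^{-1}Q\Lambda Q^\top$.

{\em The error under $\tilde f$.} Given $(y',y'')$, the vector $x$ has covariance $RP=\theta^{-1}(R-I)$ and mean $\zeta+S(I-\Gamma\Gamma^\top)^{1/2}y''$. The covariance of this mean is at least $\theta^{-1}Q\Lambda Q^\top$, so its $i$-th eigenvalue is at least $a_i/\theta$. Each $g\in\mathcal G_q$ is an affine function of $(y',y'')$ of rank at most $q$. Applying (\ref{rrr}) with observation $(y',y'')$, we see that $J(\tilde f,g)$ is at least the right hand side of (\ref{upper}).

{\em The divergence of $\tilde f$.} The conditional mean of $w$ equals $\theta P\zeta$, which lies in the image of $P$. Moreover, $R$ commutes with $P$ and is the identity on its kernel. Hence twice the divergence of the conditional law of $w$ from $\mathcal N(0,P)$ is $h(R)+\theta^2\zeta^\top P\zeta$. Using $\theta P=I-R^{-1}$, the chain rule and the data processing inequality, we get
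\begin{equation}\label{cost}
2D(\tilde f,f)\leq h(R)+h(Y)+\tr\big((I-R^{-1})Q\Lambda Q^\top\big).
\end{equation}
Since $R^{-1/2}Q=VF$ and $1/\bar\mu_i-1=1/a_i$,
\[ \tr Y-\tr(R^{-1}Q\Lambda Q^\top)=\sum_{i,j}F_{ij}^2\,a_j\Big(\frac1{\bar\mu_i}-1\Big)=\sum_{i\leq j}F_{ij}^2\,\frac{a_j}{a_i}\leq\tr(FF^\top). \]
Here we used that $F$ is upper triangular and that the $a_i$ are nonincreasing. In addition, $\ln\det Y=\ln\det(FF^\top)+\sum_i\ln(1+a_i)$. Substituting in (\ref{cost}),
\[ 2D(\tilde f,f)\leq h(R)+h(FF^\top)+\sum_{i=1}^dh(1+a_i). \]
By interlacing, $1\leq\sigma_i(V^\top RV)\leq\sigma_i(R)$. Also $h(1/t)\leq h(t)$ for $t\geq1$. It follows that $h(FF^\top)\leq h(R)$. Since $a_1=\dots=a_{q+1}$ and $q\geq1$, equation (\ref{choice}) yields
\[ 2D(\tilde f,f)\leq2h(R)+(q+1)\sum_{i>q}h(1+a_i)\leq2c . \]

This proves the first inequality in (\ref{gap}). The second holds in any game. By the third claim of Lemma \ref{lem_W}, $\Ju(c)/\rho(c)$ is nonincreasing, so the last inequality follows from the first.

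{\em Sharpness.} Let $S=I_n$ and $P=0$, i.e. $x=y$. Theorem \ref{th_sol} and (\ref{proj}) give the first of the identities
\begin{equation}\label{iso}
\Ju(c)=(n-q)\,\rho\Big(\frac c{n-q}\Big),\qquad \Jl(c)=(n-q)\,\rho\Big(\frac cn\Big).
\end{equation}
For the second, let $\tilde K$ be the covariance of $x$ under a Gaussian member of $\mathcal B_c$. Then $\tr\tilde K\leq W_c(I_n)=n\rho(c/n)$. The sum of the $n-q$ smallest eigenvalues of $\tilde K$ is thus at most $(n-q)\rho(c/n)$, with equality for the admissible choice $x\sim\mathcal N(0,\rho(c/n)I)$. The identity now follows from (\ref{rrr}). Taking $n=q+1$ and recalling that $\rho$ is strictly increasing completes the proof.
\end{IEEEproof}

\begin{remark}
The moment matrices of $[\,z^\top\;1\,]^\top$ over $\mathcal B_c$ form a compact convex set, and $J$ is linear in them. By the minimax theorem \cite{Sion}, $\Jl(c)$ is the infimum of the worst-case error over random choices of $g\in\mathcal G_q$ that are independent of $z$ and hidden from nature. Thus Theorem \ref{th_gap} also gives the largest possible benefit of randomization. The ratio in (\ref{gap}) tends to $q+1$ as $c\to\infty$ and to $\rho(c)$ as $q\to\infty$. Similarly, the ratio in Theorem \ref{th_nom} tends to $2$ as $c\to\infty$, the known factor for the squared operator norm; see the discussion in \cite{KW}.
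\end{remark}

\begin{remark}
With two candidate covariances, one extra dimension suffices to match the value of the convex relaxation \cite{Samadi}. No fixed number of extra dimensions suffices here. Indeed, let $k\geq q$ and $n=k+1$ in (\ref{iso}). The minimax value for rank $k$ is $\rho(c)$, and the maximin value for rank $q$ is $(k+1-q)\rho(c/(k+1))$. The latter is smaller for large $c$, since $\rho(c)/(2c)\to1$.
\end{remark}

\begin{remark}
The extremal densities above are degenerate. However, the constants in Theorems \ref{th_nom}--\ref{th_gap} cannot be improved by assuming $P>0$, nor therefore by assuming $q<\rank P$ as in \cite[Remark 2]{YZ}. To see this, write $w=P^{1/2}\omega$ with $\omega\sim\mathcal N(0,I_n)$. Then $\mathcal B_c$ is the image of the KL ball of radius $c$ about the standard normal law of $(y,\omega)$, on which second moments are bounded. By Minkowski's inequality, the square roots of $\Ju(c)$, $\Jl(c)$ and $W_c(E(G))$ are Lipschitz in $(S,P^{1/2})$. Every strict inequality among these quantities thus persists when $P$ is replaced by $P+\epsilon I$ with $\epsilon$ small. In the same way, shrinking $S$ slightly along $e$ makes $G_0$ unique in the example of Theorem \ref{th_nom}.
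\end{remark}

\section{Rank-constrained robust Kalman filter}\label{sec_filter}
Consider the nominal model of \cite{YZ},
\[ x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t, \]
where $v_t$ is normalized white Gaussian noise and $D_tD_t^\top>0$. Suppose that at time $t$ the estimator receives a message consisting of $q$ linear combinations of the entries of $y_t-C_t\hat x_t$. We adopt the commitment convention of \cite[Section IV]{YZ}: given the past messages, $x_t$ has the least favorable density $\mathcal N(\hat x_t,\tilde P_t)$ produced by the previous stage. The reference density of $z_t=[\,x_{t+1}^\top\;y_t^\top]^\top$ is then Gaussian, with mean $[\,A_t^\top\;C_t^\top]^\top\hat x_t$ and covariance
\begin{equation}\label{Kz}
\begin{bmatrix}K_x&K_{xy}\\K_{yx}&K_y\end{bmatrix}
=\begin{bmatrix}A_t\\C_t\end{bmatrix}\tilde P_t\begin{bmatrix}A_t\\C_t\end{bmatrix}^\top
+\begin{bmatrix}B_t\\D_t\end{bmatrix}\begin{bmatrix}B_t\\D_t\end{bmatrix}^\top .
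\end{equation}
We define the stage game as (\ref{game}) for this density and a tolerance $c_t>0$. If $\rank K_{xy}\leq q$, the constraint is inactive and the update is that of \cite{YZ}. Otherwise it is given by Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Robust Kalman filter with gain of rank $q$ at time $t$}\label{alg}
\begin{algorithmic}[1]
\Require $\hat x_t$, $\tilde P_t$, $c_t$, $q$
\State From (\ref{Kz}), compute $S=K_{xy}K_y^{-1/2}$ and $P=K_x-SS^\top$
\State Find a minimizer $\theta_t$ of $\varphi_{c_t}$ and the corresponding $U_1$, $S_1$, $S_2$
\State Receive the message $m_t=U_1^\top K_y^{-1/2}(y_t-C_t\hat x_t)$
\State $\hat x_{t+1}=A_t\hat x_t+S_1m_t$
\State $E_{t+1}=P+S_2S_2^\top$
\State $\tilde P_{t+1}=(I-\theta_tE_{t+1})^{-1}E_{t+1}$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor}
Let $\rank K_{xy}>q\geq1$ at time $t$. Algorithm \ref{alg} solves the stage minimax problem, whose value is $\tr\tilde P_{t+1}$. Under the worst-case density, $x_{t+1}$ given the messages up to time $t$ is $\mathcal N(\hat x_{t+1},\tilde P_{t+1})$. The stage game has a saddle point if $s_q\geq\rho(c_t)s_{q+1}$. In any case, its ambiguity set contains a Gaussian density under which every affine update with gain of rank at most $q$ has mean square error at least
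\begin{equation}\label{stage}
\frac{\rho(c_t/(q+1))}{\rho(c_t)}\,\tr\tilde P_{t+1}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The message is the vector $y_1$ in the proof of Proposition \ref{prop_crit}. Under the worst-case density it is independent of the error, which has zero mean and covariance $\tilde P_{t+1}$. The remaining claims are Theorems \ref{th_sol}, \ref{th_saddle} and \ref{th_gap}.
\end{IEEEproof}

\begin{remark}
Each evaluation of $\varphi_{c_t}$ requires one SVD. Under (\ref{gapcond}), Step 2 may use any critical $\theta$. Without this condition a critical $\theta$ need not be optimal, as the first example below shows.
\end{remark}

\section{Examples}\label{sec_ex}
{\em A spurious local minimum.} The nominal error of a linear network has no spurious local minima \cite{BH}. The worst-case error can have one, for every $c>0$. Let $q=1$, $\rho=\rho(c)$, $r=\sqrt\rho$ and
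\[ P=\diag\big(1-r^{-1},\,0\big),\qquad S=\diag\big(r^{-1}-r^{-2},\ 1-r^{-1}+\epsilon\big)^{1/2}, \]
with $\epsilon>0$ small. The nominal gain $G_0$ retains the second coordinate, so $E(G_0)=\diag(1-\rho^{-1},0)$. The minimizer in Lemma \ref{lem_W} is $\theta=1$, and the worst-case error is $\rho-1$.

At $\theta=1$ we have $\theta S^\top RS=\diag(1-r^{-1},1-r^{-1}+\epsilon)$. Hence $G_\theta=G_0$ for all $\theta$ near $1$, and $\theta=1$ is critical. If $G$ has rank one and is close to $G_0$, then the minimizer $\theta$ of $\ell_c(\cdot,E(G))$ is close to $1$. By (\ref{lagr}),
\[ W_c(E(G))=\ell_c(\theta,E(G))\geq\ell_c(\theta,E(G_0))\geq W_c(E(G_0)), \]
so $G_0$ is a local minimizer.

Now let $G'$ retain the first coordinate instead. For $\epsilon=0$ we have $E(G')=(1-r^{-1})I_2$ and $\ell_c(1,E(G'))=2c+\ln\rho=\rho-1$. However, $h(rI_2)=2(r-1)-\ln\rho<2c$, so $\theta=1$ does not minimize $\ell_c(\cdot,E(G'))$. Thus $W_c(E(G'))<\rho-1$, and this persists for small $\epsilon>0$. Therefore $G_0$ is not a global minimizer.

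{\em The largest gap at every time step.} Fix $q\geq1$ and a constant tolerance $c>0$, and let $\rho=\rho(c)$. Choose a unit vector $e\in\Rs^{q+1}$ and a scalar $\alpha$ with $0<\alpha^2<1/\rho$. Consider the constant parameters
\[ A=C=\alpha I_{q+1},\qquad B=D=(I-\alpha^2\rho\,ee^\top)^{1/2},\qquad \tilde P_0=\rho\,ee^\top . \]
If $\tilde P_t=\rho\,ee^\top$, all four blocks in (\ref{Kz}) equal $I$, so $S=I$ and $P=0$. The gain $I-ee^\top$ is minimax, and with this choice Algorithm \ref{alg} returns $\tilde P_{t+1}=\rho\,ee^\top$ again. Every stage is then the extremal game of Theorem \ref{th_gap}. No stage has a saddle point, and (\ref{stage}) equals the maximin value for all $t$. For instance, with $q=1$ and $c=10^{-1}$, the minimax value is about $1.77$ and the maximin value about $1.52$.

\section{Conclusions}\label{sec_concl}
We have solved the KL-robust estimation problem for affine estimators of bounded rank and a possibly degenerate Gaussian nominal density with $K_y>0$. The nominal estimator is minimax up to a factor $2$ in the tolerance, and the order of play matters up to a factor $q+1$ in the tolerance. Neither factor can be reduced. A saddle point is guaranteed for all posterior covariances exactly when $s_q\geq\rho(c)s_{q+1}$. For the associated filter these statements hold one stage at a time; the convergence of its recursion is not addressed here.

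\end{document}
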